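# A Short Proof of the Lai–Robbins Bound for Adaptive Allocation Rules

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider $k$ populations $\Pi_1,\dots,\Pi_k$, where an observation from $\Pi_j$ has density $f(x;\theta_j)$ with respect to a measure $\nu$. The family $\{f(\cdot\,;\theta):\theta\in\Theta\}$ is known and has finite means $\mu(\theta)$, but $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ is unknown. In the multi-armed bandit problem of Robbins [10], one draws $x_1,x_2,\dots$ from populations of one's choice, aiming to make $S_n=x_1+\cdots+x_n$ large. How much must be lost through not knowing which population is best? Lai and Robbins [8] found the exact asymptotic answer. We derive their lower bound from Jensen's inequality and the fact that $(1+T)(1+n-T)\ge n$ for $0\le T\le n$.

An *adaptive allocation rule* $\varphi$ selects at stage $i$ an index $\varphi_i$ that is a measurable function of $x_1,\dots,x_{i-1}$. Given these values, $x_i$ has density $f(\cdot\,;\theta_{\varphi_i})$. Thus $(x_1,\dots,x_n)$ has joint density
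$$p_{\boldsymbol\theta}=\prod_{i=1}^n f(x_i;\theta_{\varphi_i}).$$
(Randomized rules may also be allowed. The density of the record then acquires a factor free of $\boldsymbol\theta$, which cancels in what follows.) Write $T_n(j)$ for the number of $i\le n$ with $\varphi_i=j$. If $u$ is integrable under $f(\cdot\,;\theta_j)$, then conditioning each summand on the past gives Wald's identity (cf. [11])
$$E_{\boldsymbol\theta}\sum_{i\le n:\ \varphi_i=j}u(x_i)=E_{\boldsymbol\theta}T_n(j)\int u(x)f(x;\theta_j)\,d\nu(x).\tag{1.1}$$
Let $\theta^*\in\{\theta_1,\dots,\theta_k\}$ have the largest mean, and put $\mu^*=\mu(\theta^*)$. Taking $u(x)=x$ shows that the *regret* is
$$R_n(\boldsymbol\theta)=n\mu^*-E_{\boldsymbol\theta}S_n=\sum_{j=1}^k\bigl(\mu^*-\mu(\theta_j)\bigr)E_{\boldsymbol\theta}T_n(j).\tag{1.2}$$

The bound is expressed through the Kullback–Leibler number
$$I(\theta,\lambda)=\int f(x;\theta)\log\frac{f(x;\theta)}{f(x;\lambda)}\,d\nu(x).$$
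The negative part of the integrand is at most $f(x;\lambda)$, so the integral converges absolutely when it is finite. The assumptions of [8] are that, whenever $\mu(\lambda)>\mu(\theta)$,
$$0<I(\theta,\lambda)<\infty,\tag{1.3}$$
$$I(\theta,\lambda')\to I(\theta,\lambda)\quad\text{as }\mu(\lambda')\to\mu(\lambda)\text{ with }\mu(\lambda')\ge\mu(\lambda),\tag{1.4}$$
and that for each $\lambda\in\Theta$ and $\delta>0$,
$$\mu(\lambda)<\mu(\lambda')<\mu(\lambda)+\delta\quad\text{for some }\lambda'\in\Theta.\tag{1.5}$$

**THEOREM 1** (Lai and Robbins). *Let* (1.3)–(1.5) *hold, and suppose that the rule $\varphi$ has*
$$R_n(\boldsymbol\theta)=o(n^a)\quad\text{for all }\boldsymbol\theta\in\Theta^k\text{ and all }a>0.\tag{1.6}$$
*Then at each $\boldsymbol\theta$ for which the means are not all equal,*
$$\liminf_{n\to\infty}\frac{R_n(\boldsymbol\theta)}{\log n}\ \ge\sum_{j:\ \mu(\theta_j)<\mu^*}\frac{\mu^*-\mu(\theta_j)}{I(\theta_j,\theta^*)}.\tag{1.7}$$

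The proof in [8] compares $\boldsymbol\theta$ with a vector $\boldsymbol\gamma$ in which an inferior population has been made the best. It truncates the likelihood ratio and applies a maximal form of the strong law. Burnetas and Katehakis [3] extended the bound to more general families.

The simplest later proofs that we know compute the divergence between $p_{\boldsymbol\theta}$ and $p_{\boldsymbol\gamma}$, and then bound it below by a theorem of information theory. Garivier, Ménard, and Stoltz [6, Section 2], simplifying Kaufmann, Cappé, and Garivier [7], use the data-processing inequality, its extension from events to $[0,1]$-valued variables, and an estimate of the divergence between two Bernoulli laws. Lattimore and Szepesvári [9, Chapter 16] apply the Bretagnolle–Huber inequality to the event $\{T_n(j)>n/2\}$ and then bound the two error probabilities by the regrets (cf. also [2]). A recent account of these methods is given by Balsubramani [1].

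We keep the alternative $\boldsymbol\gamma$ of [8], and we keep the computation of the divergence, which is a case of (1.1). The information inequalities and the estimates that accompany them are replaced by one identity, $(1+T)(1+n-T)=1+n+T(n-T)$, and the concavity of the logarithm. The resulting proof of Theorem 1 has no test, no truncation, and no limit theorem, and it is given in full in Section 2.

The remaining sections are not needed for Theorem 1, and treat the other two theorems of [8]. In Section 3 the same identity yields the lower bound in probability, in an almost sure form. In Section 4 we condense the proof that the bound is attained.

## 2. An Inequality for the Expected Sample Sizes

Theorem 1 will follow from an inequality that holds for every rule and every $n\ge1$.

**THEOREM 2.** *Let $\boldsymbol\gamma$ be obtained from $\boldsymbol\theta$ by replacing $\theta_j$ with $\lambda$, where $I(\theta_j,\lambda)<\infty$. Then, with $T=T_n(j)$,*
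$$\log n\ \le\ I(\theta_j,\lambda)\,E_{\boldsymbol\theta}T+\log\bigl(1+E_{\boldsymbol\theta}T\bigr)+\log\bigl(1+E_{\boldsymbol\gamma}(n-T)\bigr).\tag{2.1}$$

*Proof.* Put
$$L_n=\log\frac{p_{\boldsymbol\theta}}{p_{\boldsymbol\gamma}}=\sum_{i\le n:\ \varphi_i=j}\log\frac{f(x_i;\theta_j)}{f(x_i;\lambda)},\qquad W_n=(1+n-T)\,e^{-L_n}.$$
By (1.1), $L_n$ is integrable under $P_{\boldsymbol\theta}$, with mean $I(\theta_j,\lambda)E_{\boldsymbol\theta}T$. Also
$$E_{\boldsymbol\theta}W_n=\int_{\{p_{\boldsymbol\theta}>0\}}(1+n-T)\,p_{\boldsymbol\gamma}\ \le\ 1+E_{\boldsymbol\gamma}(n-T).\tag{2.2}$$
Since $n\le(1+T)(1+n-T)$, we have
$$\log n\ \le\ L_n+\log(1+T)+\log W_n\qquad\text{a.s. }[P_{\boldsymbol\theta}].\tag{2.3}$$
Take expectations, and apply $E\log Z\le\log EZ$ to the last two terms. ∎

*Proof of Theorem 1.* Let $\mu(\theta_j)<\mu^*<\mu(\lambda)$, and form $\boldsymbol\gamma$ as in Theorem 2, which applies by (1.3). The population $\Pi_j$ is inferior under $\boldsymbol\theta$ and is the unique best under $\boldsymbol\gamma$, so (1.2) gives
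$$E_{\boldsymbol\theta}T_n(j)\le\frac{R_n(\boldsymbol\theta)}{\mu^*-\mu(\theta_j)},\qquad E_{\boldsymbol\gamma}\bigl(n-T_n(j)\bigr)\le\frac{R_n(\boldsymbol\gamma)}{\mu(\lambda)-\mu^*}.$$
By (1.6), the last two terms of (2.1) are therefore $o(\log n)$. Hence
$$\liminf_{n\to\infty}\frac{E_{\boldsymbol\theta}T_n(j)}{\log n}\ge\frac1{I(\theta_j,\lambda)}.\tag{2.4}$$
By (1.5) we may let $\mu(\lambda)\downarrow\mu^*$, and then $I(\theta_j,\lambda)\to I(\theta_j,\theta^*)$ by (1.4). Substituting in (1.2) gives (1.7). ∎

Up to (2.4), the only regularity used was $I(\theta_j,\lambda)<\infty$. The proof thus also gives the Burnetas–Katehakis bound for an arbitrary family, in which $\inf\{I(\theta_j,\lambda):\mu(\lambda)>\mu^*\}$ replaces $I(\theta_j,\theta^*)$.

The nearest relative of (2.1) is the inequality that underlies [9, Theorem 16.2 and Lemma 16.3],
$$E_{\boldsymbol\theta}T+E_{\boldsymbol\gamma}(n-T)\ \ge\ \tfrac n4\exp\{-I(\theta_j,\lambda)E_{\boldsymbol\theta}T\}.$$
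In (2.1) the sum on the left is replaced by the product $(1+E_{\boldsymbol\theta}T)(1+E_{\boldsymbol\gamma}(n-T))$. Apart from the constant this is a weaker statement, and the weakening is the source of the simplification. Under (1.6) the sum and the product are both $o(n^a)$, so nothing is lost in the limit, while the product can be bounded on each sample path, as in (2.3). Our use of Jensen's inequality on $W_n$ is the familiar easy half of the Donsker–Varadhan variational formula [4].

## 3. An Almost Sure Lower Bound for the Sample Size

Theorem 2 of [8] assumes less than (1.6) and bounds $T_n(j)$ in probability, whereas the proofs in [6, 7, 9] described above bound its mean. To recover that theorem, we apply the strong law to $L_n$, as in [8], instead of taking its expectation in (2.3). (For strong laws under particular rules, see Fan and Glynn [5].) From now on we regard the successive observations from $\Pi_j$ as the initial terms of an infinite i.i.d. sequence $Y_{j1},Y_{j2},\dots$.

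**THEOREM 3.** *Let* (1.3)–(1.5) *hold, and fix $j$. Suppose that $E_{\boldsymbol\gamma}(n-T_n(j))=o(n^a)$ for all $a>0$ and all $\boldsymbol\gamma$ under which $\Pi_j$ is the unique best population. Then at each $\boldsymbol\theta$ with $\mu(\theta_j)<\mu^*$,*
$$\liminf_{n\to\infty}\frac{T_n(j)}{\log n}\ge\frac1{I(\theta_j,\theta^*)}\qquad\text{a.s. }[P_{\boldsymbol\theta}].\tag{3.1}$$
*In particular, $P_{\boldsymbol\theta}\{T_n(j)\ge(1-\epsilon)(\log n)/I(\theta_j,\theta^*)\}\to1$ for each $\epsilon>0$, and $\liminf E_{\boldsymbol\theta}T_n(j)/\log n\ge1/I(\theta_j,\theta^*)$.*

*Proof.* Take $\lambda$ with $\mu(\lambda)>\mu^*$, and let $b>I(\theta_j,\lambda)$ and $0<a<1$. By the strong law,
$$C=\sup_{m\ge0}\Bigl\{\sum_{i=1}^m\log\frac{f(Y_{ji};\theta_j)}{f(Y_{ji};\lambda)}+\log(1+m)-bm\Bigr\}$$
is a.s. finite, and (2.3) gives
$$\log n\le C+b\,T_n(j)+\log W_n.$$
By (2.2), $E_{\boldsymbol\theta}W_n=o(n^{a/2})$. The sum of $n^{-a}W_n$ over $n=2,4,8,\dots$ therefore has finite mean, so almost surely $W_n\le n^a$ for all large $n$ of this form. Thus $\liminf T_n(j)/\log n\ge(1-a)/b$ along the powers of 2. The same holds along all integers, because $T_n(j)$ is nondecreasing and $\log 2n\sim\log n$.

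By (1.4) and (1.5), we may let $a\to0$ and $b\to I(\theta_j,\theta^*)$ through a sequence of choices. This proves (3.1), and the last two assertions follow by Fatou's lemma. ∎

## 4. Attainment of the Bound

We finally show that the rule of [8] attains (1.7). The argument is that of Lai and Robbins, shortened by using a single interval of stages in place of their geometric blocks and the covering of those blocks.

The rule uses point estimates $h_i$ and upper confidence bounds $g_{ni}$ $(n\ge i)$, which are Borel functions of the first $i$ observations from a population. When that population has parameter $\theta$, they are required to satisfy
$$h_i\le g_{ni}\le g_{n+1,i},\tag{4.1}$$
$$P_\theta\Bigl\{\min_{i\le n}g_{ni}<\mu(\theta)-\epsilon\Bigr\}+P_\theta\Bigl\{\max_{cn\le i\le n}|h_i-\mu(\theta)|>\epsilon\Bigr\}=o(n^{-1})\tag{4.2}$$
for all $\epsilon>0$ and $0<c<1$, and
$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\frac1{\log n}\sum_{i=1}^nP_\theta\{g_{ni}\ge\mu(\lambda)-\epsilon\}\le\frac1{I(\theta,\lambda)}\quad\text{if }\mu(\lambda)>\mu(\theta).\tag{4.3}$$
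These are conditions (3.1)–(3.5) of [8]. Write $h_i(j)$ and $g_{ni}(j)$ for the values computed from $Y_{j1},\dots,Y_{ji}$, and write $\hat\mu_n(j)$ and $U_n(j)$ for these values at $i=T_n(j)$.

Fix $0<\delta<1/k$. The rule $\varphi^*$ begins by sampling each population once. After stage $n\ge k$, the *leader* $j_n$ maximizes $\hat\mu_n(j)$ among those $j$ with $T_n(j)\ge\delta n$. Stage $n+1$ is the *turn* of the index $j\equiv n+1\pmod k$. The rule then samples $\Pi_j$ if $U_n(j)\ge\hat\mu_n(j_n)$, and samples the leader otherwise.

**THEOREM 4** (Lai and Robbins). *Under* (1.3), (1.4), *and* (4.1)–(4.3), *the rule $\varphi^*$ satisfies*
$$\limsup_{n\to\infty}\frac{E_{\boldsymbol\theta}T_n(j)}{\log n}\le\frac1{I(\theta_j,\theta^*)}\quad\text{whenever }\mu(\theta_j)<\mu^*.\tag{4.4}$$
*If* (1.5) *also holds, then the ratios in* (4.4) *and* (1.7) *converge to the respective right-hand sides.*

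*Proof.* Let $B=\{l:\mu(\theta_l)=\mu^*\}$, and take $\epsilon>0$ with $\mu(\theta_l)<\mu^*-2\epsilon$ for all $l\notin B$. Put
$$G_n=\{j_n\in B,\ \hat\mu_n(j_n)\ge\mu^*-\epsilon\}.$$
Suppose that $k\le n<N$, that $G_n$ occurs, and that $\Pi_j$ with $j\notin B$ is sampled at stage $n+1$. Then $g_{Ni}(j)\ge U_n(j)\ge\mu^*-\epsilon$ for $i=T_n(j)$, and different such $n$ give different $i$. Hence
$$E_{\boldsymbol\theta}T_N(j)\le1+\sum_{n=k}^{N-1}P_{\boldsymbol\theta}(G_n^c)+\sum_{i=1}^NP_{\boldsymbol\theta}\{g_{Ni}(j)\ge\mu^*-\epsilon\}.$$
The first sum is $o(\log N)$ by Lemma 1 below, so (4.3) gives (4.4). In particular, $\varphi^*$ satisfies (1.6). Under (1.5), the matching lower bound follows from (2.4) on letting $\mu(\lambda)\downarrow\mu^*$. ∎

**LEMMA 1.** *In the notation of the preceding proof, $P_{\boldsymbol\theta}(G_n^c)=o(n^{-1})$.*

*Proof.* Fix $0<\beta<1-k\delta$ and put $m=\lceil\beta n\rceil$. Take $n$ so large that $m\ge k$ and $\lfloor(n-m)/k\rfloor\ge\delta n$. By (4.2), outside an event of probability $o(n^{-1})$ we have
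$$|h_i(l)-\mu(\theta_l)|\le\epsilon\qquad(1\le l\le k,\ \ \delta\beta n\le i\le n),$$
$$g_{mi}(l)\ge\mu^*-\epsilon\qquad(l\in B,\ \ i\le m).$$
We show that these inequalities imply $G_n$. For $m\le s\le n$ they give
$$U_s(l)\ge\mu^*-\epsilon\ \text{ if }l\in B,\qquad\hat\mu_s(j_s)<\mu^*-\epsilon\ \text{ if }j_s\notin B.\tag{4.5}$$
For the first assertion, use $g_{si}\ge g_{mi}$ when $i=T_s(l)\le m$, and $g_{si}\ge h_i$ otherwise. For the second, note that $T_s(j_s)\ge\delta s\ge\delta\beta n$.

Now consider a turn of some $l\in B$ among the stages $m+1,\dots,n$. Either the leader is also in $B$, or (4.5) forces the rule to sample $\Pi_l$. In both cases a member of $B$ is sampled. There are at least $|B|\delta n$ such turns, so $T_n(l)\ge\delta n$ for some $l\in B$. It follows that $\hat\mu_n(j_n)\ge\hat\mu_n(l)\ge\mu^*-\epsilon$, and then $j_n\in B$ by (4.5). ∎

## References

1. A. Balsubramani, Instance-dependent sequential limits as an exact information ledger, arXiv:2610.42133 (2026).
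2. S. Bubeck, V. Perchet, and P. Rigollet, Bounded regret in stochastic multi-armed bandits, *Proc. 26th Conf. on Learning Theory* (2013); arXiv:1302.1611.
3. A. N. Burnetas and M. N. Katehakis, Optimal adaptive policies for sequential allocation problems, *Adv. in Appl. Math.* **17** (1996), 122–142.
4. M. D. Donsker and S. R. S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, *Comm. Pure Appl. Math.* **28** (1975), 1–47.
5. L. Fan and P. W. Glynn, The typical behavior of bandit algorithms, arXiv:2210.05660 (2022).
6. A. Garivier, P. Ménard, and G. Stoltz, Explore first, exploit next: The true shape of regret in bandit problems, *Math. Oper. Res.* **44** (2019), 377–399.
7. E. Kaufmann, O. Cappé, and A. Garivier, On the complexity of best-arm identification in multi-armed bandit models, *J. Mach. Learn. Res.* **17** (2016), 1–42.
8. T. L. Lai and H. Robbins, Asymptotically efficient adaptive allocation rules, *Adv. in Appl. Math.* **6** (1985), 4–22.
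9. T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge Univ. Press, Cambridge, 2020.
10. H. Robbins, Some aspects of the sequential design of experiments, *Bull. Amer. Math. Soc.* **58** (1952), 527–535.
11. A. Wald, On cumulative sums of random variables, *Ann. Math. Statist.* **15** (1944), 283–296.
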